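# The Exact Price of Individual Location and Scale in Nonparametric Estimation of a Common Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that many curves share one shape, and that each has its own location, scale and variance function. We find the local asymptotic minimax risk for the shape, including its constant, for every fixed number $T$ of observations per curve. The errors need only be independent, with conditional mean zero and bounded fourth moments. The information that governs the risk comes from projecting the oracle's weighted least squares score on an explicit space of estimating functions. When the calibration may drift along each curve, this projection is a leave-one-out empirical Bayes normalization. A single estimator attains the bound without knowing the smoothness, the design, the error laws or the distribution of the individual parameters. It can improve on generalized least squares smoothing by an arbitrarily large factor. With normal errors and drifting calibration, the constant jumps when the smoothness of the variance functions crosses that of the shape. We also compute the loss against the oracle to first order in $1/T$.

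## 1 Introduction

The subject of this paper is the regression model

$$y_{it}=\alpha_i+\beta_i m(x_{it})+\sigma_i(x_{it})\epsilon_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T. \tag{1}$$

The pairs $u_{it}=(x_{it},y_{it})$ are independent, and they are identically distributed within each individual. The errors satisfy $E(\epsilon_{it}\mid x_{it})=0$ and $\operatorname{Var}(\epsilon_{it}\mid x_{it})=1$. Their law may otherwise vary with $i$ and $x_{it}$. The shape $m$ is common to all individuals, while $\alpha_i$, $\beta_i$ and $\sigma_i(\cdot)$ are unknown and non-random.

Ma, Feng, Chen and Ying (2013) proposed (1) for mass spectra, whose peaks are shared but whose intensities must be calibrated separately. They alternate between local linear smoothing and least squares. For twice differentiable $m$ they obtain the rate $(nT)^{-4/5}$ of an oracle who knows the calibration, provided that $n=O(T^{1/4})$. In their simulations little is lost against this oracle. We ask how much must be lost, and which procedure loses no more.

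The restriction on $n$ comes from their normalization $\alpha_1=0$, $\beta_1=1$. Adding $c$ to $m$ and subtracting $c\beta_i$ from $\alpha_i$ for $i\ge2$ changes only the first curve, so that normalization forces a squared error of order $1/T$. We express the shape on the scale of the average individual instead. Then $T$ may stay fixed, and (1) becomes a problem of incidental parameters (Neyman and Scott, 1948) in which the structural parameter is a function. The cost of calibration appears in the constant of the risk.

Several lines of work come close to this question. For shape invariant models with long curves, see Kneip and Engel (1995) and Vimond (2010). For a finite-dimensional structural parameter, efficiency with incidental parameters was studied by Bickel and Klaassen (1986) and, under moment restrictions, by Chamberlain (1992). For short clusters, Cai and Yuan (2011) give minimax rates for the mean function. Wang (2003) showed how generalized least squares reduces the variance of a kernel smoother, and Chen, Fan and Jin (2008) proved minimaxity among *linear* smoothers. Lin and Carroll (2006) treat a specified likelihood.

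Exact constants go back to Pinsker (1980). For independent observations without individual effects, see Golubev and Nussbaum (1990), Efromovich and Pinsker (1996) and, for a known likelihood, Efromovich (1996). In that setting Young, Shah and Samworth (2026) recently showed that one can adapt to an unknown error law that varies smoothly with $x$. Their estimator is within a constant factor of the pointwise minimax risk.

To our knowledge, the exact minimax risk in (1) has not been determined for fixed $T\ge2$, even when $\beta_i\equiv1$. There is no given likelihood. The individual parameters cannot be estimated consistently, and the $n$ variance functions may be rougher than $m$. A nonlinear function of $y_{it}$ can then mistake an oscillation of the noise level for an oscillation of the shape. We characterize the estimating functions that cannot be misled in this way. We then prove that the best of them determines the minimax risk among all estimators, and that this risk can be attained adaptively.

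## 2 Main Results

We treat two versions of (1), with $x_{it}\in[0,1]$.

* **Model A (constant calibration).** The $\alpha_i$ and $\beta_i$ are constants, and every $x_{it}$ has density $f$.
* **Model B (drifting calibration).** The $\alpha_i$ and $\beta_i$ are smooth functions, evaluated at $x_{it}$. The density of $x_{it}$ is $w_if$, with $w_i$ smooth.

Model A is a special case of Model B, with $w_i\equiv1$. Model B allows baseline drift and a gain that depends on the mass. With $\beta_i\equiv1$ it is a model for sparse longitudinal data with smooth individual deviations. In both models the target is

$$\mu=\frac{\sum_i w_i(\alpha_i+\beta_i m)}{\sum_i w_i}.$$

This is the shape, normalized to have average location 0 and average scale 1. In Model A it equals $\bar\alpha+\bar\beta m$.

Throughout, $T\ge1$ is fixed, $n\to\infty$ and $N=nT$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$. We use the orthonormal basis $\varphi_j(x)=\cos2\pi jx+\sin2\pi jx$, $j\in\mathbb Z$. The periodic Sobolev space $H^s$ has seminorm and norm given by
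$$|g|_s^2=\sum_j|2\pi j|^{2s}\langle g,\varphi_j\rangle^2,\qquad \|g\|_s^2=\|g\|^2+|g|_s^2 .$$

### 2.1 A multi-step estimation method

By a *polynomial* we mean a polynomial in the variables $\cos2\pi x_t$, $\sin2\pi x_t$ and $\tanh y_t$, $t\le T$. Fix a list $\psi_1=y_1,\psi_2,\psi_3,\dots$ of all monomials and all products of a monomial with a single $y_t$.

For a function $\psi(u_1,\dots,u_T)$, put $\psi_{it}=\psi(u_{it},u_{i,t+1},\dots,u_{i,t+T-1})$, with time indices taken modulo $T$. Divide $[0,1]$ into $M=\lceil\sqrt N\rceil$ equal bins. The *regressogram* $\bar\psi$ of a set of individuals is the step function whose value on a bin is the average of their $\psi_{it}$ with $x_{it}$ in that bin. It is zero on empty bins. Let $p=\lceil\log N\rceil$.

**(a)** Set aside $\lceil n/\log n\rceil$ individuals, chosen at random. Let $\tilde\mu$ be the regressogram of their responses.

**(b)** From the remaining individuals compute $\bar\psi_1,\dots,\bar\psi_p$.

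**(c)** Put $k_0=0$ and $k_{l+1}=\lfloor(1+1/p)k_l\rfloor+1$. Let $\mathcal S$ be the linear span of the functions
$$\sum_{k_l\le|j|<k_{l+1}}\langle\bar\psi_r,\varphi_j\rangle\varphi_j,\qquad r\le p,\quad k_l\le M .$$

**(d)** Let $\hat\mu$ be the orthogonal projection of $\tilde\mu$ on $\mathcal S$.

Step (d) is one least squares fit with $O(\log^3N)$ regressors. It is an instance of linear aggregation (Nemirovski, 2000). Averaging $\hat\mu$ over the choices in (a) removes the randomization and does not increase the risk.

### 2.2 Large sample properties

Fix $s>1/2$ and $L>0$. The first two conditions concern the data.

**C1.** The density $f$ is continuous and positive on $[0,1]$.

**C2.** The quantities $\|\alpha_i\|_{s+1}$, $\|\beta_i\|_{s+1}$, $\|w_i\|_{s+1}$, $1/w_i$ and $E(y_{it}^4\mid x_{it})$ are at most $C_0$.

The minimax constant depends on how heterogeneous the individuals are, so we localize around a reference population. This is a random individual $\eta$ from the model under study, with parameters $\alpha,\beta,w,\sigma$. Given $\eta$, its observations $u_1,\dots,u_T$ are i.i.d. Expectations involving $\eta$ and $u_1,\dots,u_T$ refer to this population.

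**C3.** The population has a non-constant shape $m_0\in H^s$ and satisfies C2 with some constant. Moreover $E\,w(x)=E\,w(x)\beta(x)=1$ for all $x$.

**C4.** In the population, $\sigma$ is uniformly bounded away from zero. The conditional density of the response satisfies $q_\eta(y\mid x)\le Cq_*(y)$ for some density $q_*$ with finite fourth moment.

Condition C3 makes $f$ the design density of the population and fixes the scale of $m_0$. Condition C4 holds, for example, for normal errors with variances bounded above and below. No smoothness is required of the variance functions or the error densities.

Let $P_0$ be the law of $(\beta(x_1),u_1,\dots,u_T)$. Let $P_n$ be the average over $i$ of the laws of $(\beta_i(x_{i1}),u_{i1},\dots,u_{iT})$. Define $\mathcal U_n(\delta)$ as the set of all specifications of $m$ and of the $n$ individuals that obey the model and C2, and for which

$$|m-m_0|_s^2\le L,\qquad\|m-m_0\|_\infty\le\delta,\qquad \operatorname{dist}(P_n,P_0)\le\delta .$$

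Here dist is the Prokhorov distance.

We next define the information. An oracle who knew each individual's parameters would use the weighted least squares score

$$S=\frac{\beta(x_1)\{y_1-\alpha(x_1)-\beta(x_1)m_0(x_1)\}}{\sigma^2(x_1)},\qquad J_{\rm or}(x)=E(S^2\mid x_1=x).$$

Write $D=(u_2,\dots,u_T)$ for the other observations on the same individual. In Model B, call a function *admissible* if it has the form

$$a(x_1,D)+b(x_1,D)\,y_1 \tag{2}$$

with $a$ and $b$ bounded. In Model A, an admissible function may also contain finitely many *control terms*

$$r\big((u_{t'})_{t'\ne t}\big)\,\{a(x_t)+b(x_t)y_t\},\qquad t\ge2,\qquad \int af=\int bf=\int bm_0f=0, \tag{3}$$

with $r,a,b$ bounded. Let $\Pi$ be the orthogonal projection, in $L^2$ of the population, on the closure of the admissible functions. Put

$$J(x)=E\{(\Pi S)^2\mid x_1=x\},\qquad V=\int_0^1\frac{dx}{f(x)J(x)},$$

$$r_N=\{(2s+1)L\}^{1/(2s+1)}\left\{\frac{sV}{\pi(s+1)N}\right\}^{2s/(2s+1)}. \tag{4}$$

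We attach a subscript $A$ or $B$ when the model matters.

**Theorem 1.** *Consider Model A or Model B with any fixed $T\ge1$. Assume C1–C4, with $C_0$ sufficiently large for the given population.*

*(i) For every $\delta>0$, with the infimum taken over all estimators,*
$$\liminf_{n\to\infty}\ \inf_{\check\mu}\ \sup_{\mathcal U_n(\delta)}\ r_N^{-1}E\|\check\mu-\mu\|^2\ge1 .$$

*(ii) The estimator of Section 2.1 satisfies*
$$\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \sup_{\mathcal U_n(\delta)}\ r_N^{-1}E\|\hat\mu-\mu\|^2\le1 .$$

The estimators in (i) may use $s$, $L$, $f$, the population and the knowledge of which model holds. The estimator in (ii) uses none of these.

**Corollary 1.** *Let $\hat\alpha=E\{\alpha(x_1)\mid x_1,D\}$, $\hat\beta=E\{\beta(x_1)\mid x_1,D\}$ and $\hat\tau^2=\operatorname{Var}(y_1\mid x_1,D)$. In Model B the minimax risk is (4), with*
$$\Pi_BS=\frac{\hat\beta\,\{y_1-\hat\alpha-\hat\beta m_0(x_1)\}}{\hat\tau^2},\qquad J_B(x)=E\Big(\frac{\hat\beta^2}{\hat\tau^2}\,\Big|\,x_1=x\Big). \tag{5}$$

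**Remark 1.** Ma et al. smooth the normalized responses $(y_{it}-\hat\alpha_i)/\hat\beta_i$ with weights $\hat\beta_i^2$. The efficient estimating function (5) has the same form, with three changes. The observation being normalized is left out of its own calibration. Posterior means replace least squares estimates. The weight is divided by the predictive variance, which includes the uncertainty of the calibration.

The next theorem shows that rough variance functions alone force the restriction to (2). Let
$$J_{\rm mix}(x)=E\big[\{E(S\mid u_1,D)\}^2\mid x_1=x\big].$$
For normal errors this is the Fisher information in the mixture likelihood.

**Theorem 2.** *In Model B, restrict both the population and $\mathcal U_n(\delta)$ so that the $\epsilon_{it}$ are i.i.d. standard normal, independent of the design, and $\|\sigma_i\|_\gamma\le C_0$. Then both parts of Theorem 1 hold, for the same estimator, with*
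$$J=J_B\quad\text{if }0<\gamma<s,\qquad\qquad J=J_{\rm mix}\quad\text{if }\gamma>s .$$

Thus, once the variance functions may be slightly rougher than the shape, knowing that the errors are exactly normal does not lower the minimax constant. Example 3 shows that the two constants differ.

### 2.3 The size of the loss

**Theorem 3.** *Consider a population in Model A that satisfies C1, C3 and C4.*

*(i) Almost everywhere, $J_B\le J_A\le J_{\rm mix}\le J_{\rm or}$, and $J_B\to J_{\rm or}$ as $T\to\infty$. If the densities $q_\eta$ are positive, then for finite $T$ the equality $J_A=J_{\rm or}$ holds a.e. only when $\alpha$, $\beta$ and $\sigma(\cdot)$ are non-random.*

*(ii) Suppose the errors are $N(0,\sigma^2)$ with $\sigma$ constant in $x$. Suppose $(\alpha,\beta,\sigma)$ has a density whose square root is continuously differentiable, with compact support in $\mathbb R^2\times(0,\infty)$. Let $\bar m_0$ and $v_0$ be the mean and variance of $m_0(x_1)$. Then each of $J_B$, $J_A$ and $J_{\rm mix}$ equals*
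$$J_{\rm or}-\frac{\Delta(x)}T+o\Big(\frac1T\Big),\qquad \Delta(x)=J_{\rm or}\Big[3+\frac{\{m_0(x)-\bar m_0\}^2}{v_0}\Big]+\frac1{v_0},$$
*uniformly in $x$, where $J_{\rm or}=E(\beta^2/\sigma^2)$.*

**Remark 2.** In the setting of (ii) with a uniform design, the ratio of the minimax risk to its oracle value, which is (4) with $J=J_{\rm or}$, equals
$$1+\frac{2s}{2s+1}\cdot\frac{4+1/\mathrm{SNR}}{T}+o\Big(\frac1T\Big),\qquad \mathrm{SNR}=v_0\,E(\beta^2/\sigma^2).$$
This expansion also holds in Model A with errors known to be i.i.d. normal. There Theorem 1(ii) gives the upper bound with $J_A$, and Section A.4 gives the lower bound with $J_{\rm mix}$.

**Remark 3.** Long curves can be cut into pieces of a fixed length $T_0$. The pieces are independent individuals of the same model, so Theorem 1(ii) applies to them. The rate $(nT)^{-2s/(2s+1)}$ therefore needs no relation between $n$ and $T$. In Model A, Theorem 3(i) brings the constant as close to the oracle's as desired when $T_0$ is large.

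## 3 Examples

In the examples $w\equiv1$, and $e_t$ denotes $y_t-m_0(x_t)$.

**Example 1 (generalized least squares is not efficient).** Let $\Sigma$ be the covariance matrix of $(y_1,\dots,y_T)$ given the design. Projecting $S$ on the functions that are affine in the whole response vector gives the information $E\{(\Sigma^{-1})_{11}\mid x_1\}$. This quantity governs the variance of the smoother of Wang (2003), and it is at most $J_B$.

Take $T=2$, $\alpha=0$, $\beta=1$ and normal errors, with $\sigma$ equal to 1 or to $\lambda<1$ with equal probabilities. Then $(\Sigma^{-1})_{11}\le2$. The event $|e_2|\le\lambda$ has probability at least $0.34$. On it, the posterior odds of $\sigma=1$ are at most $1.65\lambda$, so $\hat\tau^2\le2.65\lambda$. Hence $J_B\ge1/(8\lambda)$. The gain is unbounded as $\lambda\to0$, with only two observations per individual.

**Example 2 (the control terms matter).** Take $T=2$, $\alpha=0$, $\beta=1$, a uniform design and normal errors. There are two equally likely types. The first has variance 1. The second has variance $v(x)$, with $v>1$ on $(0,1/2)$ and $v=1$ elsewhere.

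Let $a=1$ on $(0,1/2)$ and $a=-1$ elsewhere. The function $\psi=e_1^3a(x_2)$ is a limit of control terms, and $E(\psi S)=0$. On the other hand,
$$E(e_1^3\,\Pi_BS\mid x_1,D)=3\{1+v(x_1)-v(x_1)/\hat\tau^2\}.$$
For $x_1\in(0,1/2)$, Jensen's inequality makes $E(\hat\tau^{-2}\mid x_1,x_2)$ strictly larger when $x_2\in(0,1/2)$ than otherwise. Hence $E(\psi\,\Pi_BS)\ne0$, so $\Pi_AS\neq\Pi_BS$ and $V_A<V_B$.

**Example 3 (the jump in Theorem 2).** Take $\beta=\sigma=1$, normal errors, and a bounded non-degenerate random constant $\alpha$. Then $E(S\mid u_1,D)$ is minus the derivative of the log conditional density of $y_1$ given $(x_1,D)$. That density is not normal, so the derivative is not affine in $y_1$. Hence $J_{\rm mix}>J_B$ for every $T$.

## 4 Discussion

The loss against the oracle has two sources. The gap from $J_{\rm or}$ to $J_{\rm mix}$ comes from not knowing each individual's parameters. The further gap to $J_A$ or $J_B$ comes from noise laws that may change as quickly as the shape. Not knowing the distribution of the individual parameters adds nothing.

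The results have limits. The lower bound in Model A lets the error law vary with $i$ and $x$. Ma et al. work mainly with i.i.d. errors, although they note that independence and mean zero suffice for most of their results. In that narrower version of Model A our upper bound still holds, but we identify the exact constant only to the order given in Remark 2. We have assumed periodicity and a non-zero average scale, and Theorem 2 leaves out $\gamma=s$.

Finally, the results are asymptotic, and we report no numerical study. In practice one would put a working version of (5) near the start of the list $\psi_r$.

## Appendix

Constants $C$ may depend on $T$, $s$, $L$, $C_0$ and the population. We use the following standard facts for $s>1/2$ (Runst and Sickel, 1996). The embeddings $H^{s'}\subset H^s\subset C[0,1]$ are compact for $s'>s$. Composition with a smooth function is continuous on $H^s$ and maps bounded sets to bounded sets. Moreover
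$$\|gh\|_s\le C(\|g\|_\infty\|h\|_s+\|g\|_s\|h\|_\infty). \tag{6}$$
Rescaling the Sobolev embedding to each bin $I$ and summing the local seminorms gives
$$M^{-1}\sum_I(\operatorname{osc}_Ig)^2\le CM^{-2\min(s,1)}\|g\|_s^2. \tag{7}$$

Define $K$ by $(2\pi K)^{2s+1}=\pi(s+1)(2s+1)LN/(sV)$. Then
$$r_N=(2s+1)L(2\pi K)^{-2s}=\frac{2s}{s+1}\,\frac{VK}N. \tag{8}$$
Since $s>1/2$, we have $K=o(\sqrt N)$ and $N^{-\min(s,1)}\log^4N=o(r_N)$.

We may assume that $q_*$ is even and positive. Put $\rho(dx,dy)=f(x)q_*(y)\,dx\,dy$ and $\mathcal L=L^2(\rho)$. Given $\eta$, the law of $u_1$ has a uniformly bounded $\rho$-density $g_\eta$. Hence convergence in $\mathcal L^{\otimes T}=L^2(\rho^T)$ implies convergence in $L^2$ of the population.

The admissible functions are stable under multiplication by bounded functions of $x_1$. So $\Pi$ is also a projection conditionally on $x_1$. In particular $E(S\,\Pi S\mid x_1)=J(x_1)$ and $J\le J_{\rm or}\le C$. Also $E(y_1\Pi S\mid x_1)=E(y_1S\mid x_1)=1$ by C3, so $J\ge1/E(y_1^2\mid x_1)\ge1/C$.

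### A.1 Proof of Theorem 1(i)

We mix into the population a small fraction of individuals whose noise laws oscillate together with $m$. Lemma 1 shows that they can hide everything that the admissible functions do not detect.

Let $\varsigma(y)=\operatorname{sign}(y)/\int|y|q_*$. Every $g\in\mathcal L$ decomposes as
$$g=g^{(0)}(x)+g^{(1)}(x)\varsigma(y)+\theta,\qquad g^{(l)}(x)=\int y^lg(x,y)q_*(y)\,dy, \tag{9}$$
where $\theta^{(0)}=\theta^{(1)}=0$. The decomposition is continuous in $\mathcal L$ and preserves boundedness. Let $\mathcal L_1\subset\mathcal L$ be the closed subspace of functions $a(x)+b(x)y$. It follows that the set $\Theta$ of bounded $\theta$ with $\theta^{(0)}=\theta^{(1)}=0$ is dense in $\mathcal L_1^\perp$.

Define a linear space $\mathcal K$ as follows.

* In Model A it consists of the functions $(\alpha+\beta m_0)\varsigma+\theta$, with $\alpha,\beta\in\mathbb R$ and $\theta\in\Theta$.
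* In Model B it consists of the functions $a+a'\varsigma+\theta$, where $a,a'$ are trigonometric polynomials, $\int af=0$ and $\theta\in\Theta$.

If $k\in\mathcal K$ and $|k|\le1/2$, then $1+k$ is the $\rho$-density of an individual of the model with shape $m_0$. In Model B this individual has $w=1+a$, $\alpha=a'/(1+a)$ and $\beta=0$. Call $k$ *small* if, in addition, its $\alpha$, $\beta$ and $w-1$ have $H^{s+1}$ norm at most 1. Put
$$\mathcal N=\operatorname{span}\Big\{\theta(u_1)\prod_{t\ge2}\{1+k(u_t)\}:\ \theta\in\Theta,\ k\text{ small}\Big\}.$$

The next lemma is a relative of Hoeffding's (1977) description of symmetric unbiased estimators of zero.

**Lemma 1.** *If $\psi\in\mathcal L^{\otimes T}$ is symmetric in $u_2,\dots,u_T$ and orthogonal to $\mathcal N$, then $\psi$ is a limit in $\mathcal L^{\otimes T}$ of admissible functions.*

*Proof.* In Model A, let $\mathcal L_0$ be the closure of the functions $a(x)+b(x)y$ that satisfy the constraints in (3). In Model B, let $\mathcal L_0=\{0\}$. In Model A, $g\perp\mathcal L_0$ means that $g^{(0)}$ is constant and $g^{(1)}\in\operatorname{span}(1,m_0)$. So by (9), $\mathbb R+\mathcal K$ is dense in $\mathcal L_0^\perp$ in both models.

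For $k\in\mathcal K$ and $\theta\in\Theta$, the polynomial
$$\lambda\mapsto\int\psi\cdot\theta\otimes(1+\lambda k)^{\otimes(T-1)}d\rho^T$$
vanishes near zero, hence identically. By homogeneity and continuity, $\psi\perp\theta\otimes g^{\otimes(T-1)}$ for all $\theta\in\mathcal L_1^\perp$ and $g\in\mathcal L_0^\perp$. Polarization and the symmetry of $\psi$ give
$$\{(I-Q_1)\otimes(I-Q_0)^{\otimes(T-1)}\}\psi=0,$$
where $Q_l$ is the projection on $\mathcal L_l$.

Expanding the product writes $\psi$ as a finite sum. Each term has its first tensor factor in $\mathcal L_1$, or some later factor in $\mathcal L_0$. Terms of the first kind are limits of functions (2). Terms of the second kind are limits of sums of functions (3). ∎

*Step 1: a least favourable family.* Fix $\varepsilon>0$. By approximating $(fJ)^{-1/2}$ in $L^4$, choose a positive trigonometric polynomial $\omega$ with
$$\int\omega^2=V,\qquad\int\omega^4Jf\le V+\varepsilon .$$

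Let $e=y_1-E(y_1\mid\eta,x_1)$ and
$$\varsigma_\eta(u_1)=\frac{\operatorname{sign}e-E(\operatorname{sign}e\mid\eta,x_1)}{E(|e|\mid\eta,x_1)} .$$
This is uniformly bounded, because the variance of $e$ is bounded below and its fourth moment is bounded above. Given $(\eta,x_1)$, it has mean 0 and covariance 1 with $y_1$.

Let $\kappa>0$ be small, and let $\nu=\sum_{l=1}^{l_0}\theta_l\otimes(1+k_l)^{\otimes(T-1)}$ be an element of $\mathcal N$. Both are chosen below. For a function $h$ with small supremum norm, draw each individual independently, with the following $\rho$-density for its observations:

* with probability $1-2\kappa$, the density $g_\eta(1+h\beta\varsigma_\eta)$, with $\eta$ drawn from the population;
* with probability $\kappa$, the density $1$;
* with probability $\kappa/l_0$ for each $l$, the density $1+k_l+h\,(\beta_l\varsigma+l_0\theta_l/\kappa)$, where $\beta_l$ is the scale belonging to $k_l$.

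Each of these individuals obeys the model with shape $m_0+h$, and its $\alpha,\beta,w$ do not depend on $h$. Once $\|h\|_\infty$ is small enough, each satisfies C2 with a constant that depends only on the population.

The joint density of one individual's observations is $\Gamma\{u\mid h(x_1),\dots,h(x_T)\}$. For small $z\in\mathbb R^T$, the function $\Gamma(u\mid z)$ is at least $\kappa$, and it is bounded together with its first two derivatives in $z$. Moreover
$$\Gamma(u\mid0)\ge\Gamma_-:=\kappa+(1-2\kappa)E_\eta\prod_tg_\eta(u_t),$$
$$\partial_{z_1}\Gamma(u\mid0)=(1-2\kappa)\dot\Gamma+\nu+O(\kappa),\qquad \dot\Gamma=E_\eta\Big\{\beta(x_1)\varsigma_\eta(u_1)\prod_tg_\eta(u_t)\Big\}.$$
Here $E_\eta$ integrates over $\eta$ only, and the $O(\kappa)$ term is uniform in $u$ and $\nu$.

Equip $\mathcal L^{\otimes T}$ with the equivalent norm $\|g\|_*^2=\int g^2\omega^4(x_1)\Gamma_-^{-1}d\rho^T$. Let $g^\perp$ be the residual of $\dot\Gamma$ after projection on the closure of $\mathcal N$ in this norm. Then $\psi=g^\perp\omega^4(x_1)/\Gamma_-$ satisfies the hypotheses of Lemma 1.

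The identity $\int\psi\dot\Gamma\,d\rho^T=E(\psi S)$ holds for admissible functions. Indeed, both sides equal $E\{b\,\beta(x_1)\}$ for (2), and both vanish for (3). By Lemma 1 the identity holds for our $\psi$, and $E(\psi S)=E(\psi\,\Pi S)$. Therefore
$$\|g^\perp\|_*^2=E(\psi\,\Pi S)\le\{E\psi^2\omega^{-4}(x_1)\}^{1/2}\Big(\int\omega^4Jf\Big)^{1/2}\le\|g^\perp\|_*\Big(\frac{V+\varepsilon}{1-2\kappa}\Big)^{1/2}.$$
The $O(\kappa)$ term has $\|\cdot\|_*$ norm $O(\sqrt\kappa)$. So for every sufficiently small $\kappa\le\varepsilon$ we can choose $\nu$ such that
$$\int\omega^4(x_1)\frac{\{\partial_{z_1}\Gamma(u\mid0)\}^2}{\Gamma(u\mid0)}\,d\rho^T\le V+2\varepsilon. \tag{10}$$

*Step 2: a prior on the shape.* Let the $\zeta_j$ be i.i.d. with a smooth, even, compactly supported density of variance 1 and Fisher information at most $1+\varepsilon$. Put
$$h=\omega\sum_{\varepsilon K\le|j|\le(1-\varepsilon)K}d_j\zeta_j\varphi_j,\qquad d_j^2=N^{-1}\{(K/|j|)^s-1\}.$$
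Then $\|h\|_\infty=O(K/\sqrt N)\to0$.

The function $\omega\varphi_j$ involves only indices $j'$ with $\big||j'|-|j|\big|\le\deg\omega$. Also $\|\omega\varphi_j\|^2=V$ for large $|j|$. Hence
$$E|h|_s^2\to L\,\frac{\int_\varepsilon^{1-\varepsilon}(v^s-v^{2s})\,dv}{\int_0^1(v^s-v^{2s})\,dv}<L .$$
Changing one $\zeta_j$ changes $|h|_s^2$ by $O(1/K)$. The bounded differences inequality gives $P(|h|_s^2>L)\le e^{-cK}$ for some $c>0$.

Given $h$, the measure $P_n$ is an average of $n$ i.i.d. random probability measures. Their mean is within $2\kappa+o(1)$ of $P_0$ in total variation. Every weak neighbourhood of $P_0$ contains one defined by finitely many bounded test functions. So for small $\kappa$, Hoeffding's inequality shows that our random specification lies in $\mathcal U_n(\delta)$, except with probability $o(r_N)$.

Let $\mu^\circ$ be $\mu$ with its two sums replaced by their expectations given $h$. Then $E\|\mu-\mu^\circ\|^2=O(1/n)$. Also $\mu^\circ=\alpha^\circ+\beta^\circ(m_0+h)$, where $\alpha^\circ$ and $\beta^\circ$ do not depend on $h$ and $\|\beta^\circ-1\|_\infty\le C\kappa$. Projecting on a ball, we may assume that $\|\check\mu\|$ is bounded. It therefore suffices to bound the Bayes risk for $\mu^\circ$ from below.

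*Step 3: the van Trees inequality.* We use the directional form of this inequality (Gill and Levit, 1995). The Bayes risk for a functional is at least the square of its mean derivative in a given direction, divided by the sum of the prior information and the mean sample information in that direction.

Let $2\varepsilon K\le|k|\le(1-2\varepsilon)K$. Take the functional $\langle\mu^\circ,\varphi_k\rangle$ and the direction in $\zeta$ with coordinates $\langle\omega\varphi_k,\varphi_j\rangle/d_j$. In this direction $h$ has derivative $\omega^2\varphi_k$. So the derivative of the functional is at least $(1-C\kappa)V$, and the prior information is at most $(1+\varepsilon+o(1))V/d_k^2$. The sample information is
$$n\int\Big\{\sum_t\omega^2(x_t)\varphi_k(x_t)\,\partial_{z_t}\Gamma(u\mid0)\Big\}^2\frac{d\rho^T}{\Gamma(u\mid0)}+o(n).$$
By the Riemann–Lebesgue lemma, the cross terms in the integral tend to zero and $\varphi_k^2$ may be replaced by 1. By symmetry and (10), the sample information is at most $N(V+2\varepsilon+o(1))$, uniformly in $k$. Thus, for large $n$,
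$$E\langle\check\mu-\mu^\circ,\varphi_k\rangle^2\ge\frac{(1-C\varepsilon)V}{N+d_k^{-2}}=(1-C\varepsilon)\frac VN\{1-(|k|/K)^s\}.$$
Summing over $k$ and using (8) gives at least $(1-C\varepsilon)r_N$. Now let $\varepsilon\to0$. ∎

### A.2 Proof of Theorem 1(ii)

Write $g^\flat$ for the step function of bin averages of $g$.

**Lemma 2.** *Take a fixed set of $n'\ge n/\log n$ individuals, and put $N'=n'T$. Let $E'$ denote expectation under their average law, and let $\bar f$ be their average design density. Suppose that $|\psi|\le C_1(1+\sum_t|y_t|)$ and that $R(x)=E'(\psi\mid x_1=x)$ satisfies $\|R\|_s\le C_1$. Then $\bar\psi=R+\xi+\varrho$, where $E\xi=0$ and*
$$E\|\varrho\|^2\le C'N^{-\min(s,1)}\log^2N,\qquad E\langle\xi,g\rangle^2\le C'\|g\|^2/N'\quad(g\in L^2).$$
*For weights $\lambda_j=\lambda_{-j}\in[0,1]$ that vanish when $|j|>2K$,*
$$\sum_j\lambda_j^2E\langle\xi,\varphi_j\rangle^2\le\frac1{N'}\Big\{E'\frac{\psi^2}{\bar f^\flat(x_1)^2}\sum_j\lambda_j^2+C'\sqrt K\Big\}. \tag{11}$$
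*The constant $C'$ may depend on $C_1$.*

*Proof.* For a bin $I$, let $N_I$ be its count and $n_I=EN_I\asymp N'/M$. Let $\tilde R$ and $\xi$ be the step functions with values
$$\tilde R_I=E'(\psi\mid x_1\in I),\qquad\xi_I=n_I^{-1}\sum_{x_{it}\in I}(\psi_{it}-\tilde R_I).$$
Then $E\xi_I=0$ and
$$\bar\psi_I-\tilde R_I-\xi_I=(\bar\psi_I-\tilde R_I)(1-N_I/n_I). \tag{12}$$

Both $n_I\xi_I$ and $N_I$ are sums of $n'$ independent terms with second and fourth moments $O(1/M)$. So $\xi_I$ and $1-N_I/n_I$ have fourth moments $O(n_I^{-2})$. On the event $N_I\ge n_I/2$ we have $|\bar\psi_I-\tilde R_I|\le2|\xi_I|$. The complementary event has probability $O(n_I^{-2})$, and $\bar\psi_I$ has bounded fourth moment given the design. Hence $E(\bar\psi_I-\tilde R_I)^4=O(n_I^{-2})$. By the Cauchy–Schwarz inequality, (12) has mean square $O(n_I^{-2})=O(N^{-1}\log^2N)$. Together with (7), which bounds $\|\tilde R-R\|^2$, this gives the bound on $\varrho$.

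Next,
$$\langle\xi,g\rangle=\frac1{N'}\sum_i\sum_tX_{it}\,g^\flat(x_{it}),\qquad X_{it}=\frac{\psi_{it}-\tilde R(x_{it})}{\bar f^\flat(x_{it})}.$$
Its variance is at most $N'^{-2}\sum_iE\{\sum_tX_{it}g^\flat(x_{it})\}^2\le C'\|g\|^2/N'$.

For (11), take $g=\varphi_j$ and expand the square. We have $(\varphi_j^\flat)^2+(\varphi_{-j}^\flat)^2\le2$, and centring within bins reduces the second moment. So the diagonal terms give the first term of (11). The off-diagonal terms equal $N'^{-1}\iint H(x,x')\varphi_j(x)\varphi_j(x')\,dx\,dx'$ for a bounded step function $H$ that does not depend on $j$. By Bessel's inequality, their absolute values sum over $|j|\le2K$ to $O(\sqrt K/N')$. ∎

**Lemma 3.** *For every $\varepsilon>0$ there is an admissible $\psi$, with polynomial coefficient functions in (2) and (3), such that $c_\psi(x)=E(\psi S\mid x_1=x)$ satisfies*
$$\|c_\psi-1\|_\infty\le\varepsilon^{s+1},\qquad E\{\psi^2/f^2(x_1)\}\le V+\varepsilon .$$

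*Proof.* The function $\psi^*=\Pi S/J(x_1)$ lies in the closure of the admissible functions. It has $c_{\psi^*}=1$ and $E\{\psi^{*2}/f^2(x_1)\}=V$.

Admissible functions with polynomial coefficients are dense among all admissible functions in $\mathcal L^{\otimes T}$. This follows from the Stone–Weierstrass theorem and the product form of $\rho^T$. The constraints in (3) can be kept, because a dense subspace meets a closed subspace of finite codimension in a dense set.

So choose such a $\psi$ close to $\psi^*$. Then $c_\psi$ is close to 1 in $L^2$. It equals $E\{\beta(x_1)b(x_1,D)\mid x_1=x\}$, with $b$ as in (2), so it is continuous and periodic. Add $\chi(x_1)y_1$ to $\psi$, where $\chi$ is a trigonometric polynomial uniformly close to $1-c_\psi$. This adds $\chi$ to $c_\psi$ and changes $\psi$ by an arbitrarily small amount in $L^2$. ∎

To prove (ii), it suffices to consider a sequence of specifications in $\mathcal U_n(\delta_n)$ with $\delta_n\to0$. Put $h=m-m_0$, so that $|h|_s^2\le L$ and $\|h\|_\infty\to0$.

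*Step 1: the projection.* Let $Q_{\mathcal S}$ be the projection on $\mathcal S$. Then
$$\|\hat\mu-\mu\|^2=\min_{g\in\mathcal S}\|g-\mu\|^2+\|Q_{\mathcal S}(\tilde\mu-\mu)\|^2 .$$
The split is random, so the analogue of $\mu$ for either group differs from $\mu$ by $O(\log n/n)$ in mean square. Given the split, $\mathcal S$ is independent of $\tilde\mu$ and has dimension $O(\log^3N)$. By Lemma 2 with $\psi=y_1$, the last term has expectation $o(r_N)$. It remains to exhibit a good element of $\mathcal S$, which may depend on the unknown parameters.

From now on $E'$ refers to the individuals used in step (b), and $\bar w$ is the average of their $w_i$. Their average law converges weakly to $P_0$ along every sequence of splits, so the limits below are uniform over splits. Since $\bar w$ is bounded in $H^{s+1}$, weak convergence gives $\bar w\to1$ uniformly.

*Step 2: the regression function of an admissible $\psi$.* Take $\psi$ from Lemma 3. In Model A we adjust its control terms to the true $m$. Since $m_0$ is not constant, there is a trigonometric polynomial $b_0$ with $\int b_0f=0$ and $\int b_0m_0f=1$. In each control term, replace $b$ by
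$$b-b_0\int bmf\Big/\int b_0mf .$$
The change tends to zero. The factor $a(x_t)+b(x_t)y_t$ now has mean exactly zero for every individual. By independence, the control terms contribute nothing to $E'(\psi\mid x_1)$. We keep the name $\psi$ for the adjusted function. For large $n$ it lies in the span of $\psi_1,\dots,\psi_p$.

Write the part (2) of $\psi$ as a finite sum $\sum_l\chi_l(x_1)\{a_l(D)+b_l(D)y_1\}$. With $E_i$ denoting expectation for individual $i$, the function $R=E'(\psi\mid x_1=\cdot)$ is
$$R=\frac1{n'\bar w}\sum_iw_i\sum_l\chi_l\,\{E_ia_l+(E_ib_l)(\alpha_i+\beta_im_0+\beta_ih)\}=U_n+W_nh. \tag{13}$$
The noise laws enter only through the bounded numbers $E_ia_l$ and $E_ib_l$. Hence $U_n$ stays in a compact subset of $H^s$, and $W_n$ is bounded in $H^s$.

Moreover $W_n(x)=E'\{\beta(x_1)b(x_1,D)\mid x_1=x\}$. Weak convergence to $P_0$ identifies every uniform limit point of $W_n$ as $c_\psi$. So $W_n\to c_\psi$ uniformly, and (6) gives $\|(W_n-1)h\|_s\le C\varepsilon^{s+1}+o(1)$. Fourier tails tend to zero uniformly on compact subsets of $H^s$. Therefore
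$$\sum_{|j|\ge\varepsilon K}\langle R-h,\varphi_j\rangle^2\le(C\varepsilon^2+o(1))K^{-2s}, \tag{14}$$
with $C$ independent of $\varepsilon$ and $\psi$. The same argument for $y_1$, applied to all $n$ individuals, gives (14) with $\mu$ in place of $R$.

*Step 3: Pinsker's filter.* Let $k_*$ be the first band boundary above $\varepsilon K$. For $k_l\le|j|<k_{l+1}$, put $\lambda_j=\{1-(k_l/K)^s\}_+$. Then
$$g=\sum_{|j|<k_*}\langle\bar\psi_1,\varphi_j\rangle\varphi_j+\sum_{|j|\ge k_*}\lambda_j\langle\bar\psi,\varphi_j\rangle\varphi_j$$
belongs to $\mathcal S$ for large $n$. By Lemma 2, the frequencies below $k_*$ contribute at most $(C\varepsilon+o(1))r_N$ to $E\|g-\mu\|^2$, and the remainders $\varrho$ are negligible.

Since $1-\lambda_j\le(|j|/K)^s$, we have $\sum_j(1-\lambda_j)^2\langle h,\varphi_j\rangle^2\le L(2\pi K)^{-2s}$. With (14) for $R$ and for $\mu$, the squared bias at the remaining frequencies is at most $(1+C\varepsilon+o(1))L(2\pi K)^{-2s}$.

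The fourth moment bound makes $\psi^2$ uniformly integrable. So $\limsup E'\{\psi^2/\bar f^\flat(x_1)^2\}\le V+\varepsilon$. By (11) and (8), the variance is at most
$$(1+o(1))\frac{V+\varepsilon}N\,2K\int_0^1(1-v^s)^2dv=(1+\varepsilon/V+o(1))\,2sL(2\pi K)^{-2s}.$$
The total is at most $(1+C\varepsilon+o(1))r_N$, and $\varepsilon$ is arbitrary. ∎

### A.3 Proof of Corollary 1

Given $\eta$, the pair $u_1$ is independent of $D$. Hence $E(S\mid x_1,D)=0$ and $E(Sy_1\mid x_1,D)=\hat\beta$. The linear regression of $S$ on $y_1$, conditionally on $(x_1,D)$, is therefore the function in (5). Its coefficients are bounded, because $\hat\tau^2$ is bounded below. So it is admissible and equals $\Pi_BS$. ∎

### A.4 Proof of Theorem 2

*Lower bounds.* We modify Step 1 of Section A.1 so that every individual has normal errors. Let $\phi$ be the standard normal density. Take $q_*$ to be centred normal, with variance greater than $2\max(1,\sup\sigma^2)$.

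In the first component, shift the mean by $\beta h$ instead of tilting the density. Then $\int\psi\dot\Gamma\,d\rho^T=E(\psi S)$ for every $\psi\in\mathcal L^{\otimes T}$. The second component is still the density 1.

If $\gamma>s$, take $\nu=0$ and use the density 1 for the third component too. Since $\|\dot\Gamma\|_*^2\le(1-2\kappa)^{-1}\int\omega^4J_{\rm mix}f$, we obtain (10) with $J=J_{\rm mix}$. If the population belongs to Model A, this construction stays in Model A, as used in Remark 2.

If $\gamma<s$, let the individuals of the third component have scale $0$, location $\alpha_l(x)$, design density $w_lf$ and variance $1+2l_0\kappa^{-1}\chi_l(x)h(x)$. Here $\alpha_l,w_l,\chi_l$ are trigonometric polynomials, $\alpha_l$ and $w_l-1$ are small, and $\int w_lf=1$. Under the prior, $h$ is bounded in $H^s$ and tends to zero uniformly. By interpolation, these standard deviations tend to 1 in $H^\gamma$, so they are allowed.

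By the heat equation, $\mathcal N$ is now spanned by the functions
$$\chi(x_1)w(x_1)\frac{\phi''\{y_1-\alpha(x_1)\}}{q_*(y_1)}\prod_{t\ge2}w(x_t)\frac{\phi\{y_t-\alpha(x_t)\}}{q_*(y_t)} .$$
We check that Lemma 1 still holds. Let $\psi$ be symmetric in $u_2,\dots,u_T$ and orthogonal to $\mathcal N$. For $x=(x_1,\dots,x_T)$ put
$$F_x(a)=\int\psi(x,y)\prod_t\phi(y_t-a_t)\,dy .$$
For almost every $x$ this is an entire function of $a$. Varying $\chi$ and polarizing in $w$ shows that
$$\partial_{a_1}^2F_x\{\alpha(x_1),\dots,\alpha(x_T)\}=0$$
for almost every $x$, simultaneously for all small $\alpha$ with rational coefficients.

When the $x_t$ are distinct points of $(0,1)$, the vectors $(\alpha(x_t))_t$ are dense in a neighbourhood of the origin. So $\partial_{a_1}^2F_x\equiv0$. The derivatives of $F_x$ at zero are the Hermite coefficients of $\psi(x,\cdot)\in L^2(\phi^{\otimes T})$. All coefficients of order at least two in $y_1$ therefore vanish. Hence $\psi$ is affine in $y_1$, which is the conclusion of Lemma 1 for Model B. This gives (10) with $J=J_B$.

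In both cases, the choice of $q_*$ keeps $\Gamma$ and its first two $z$-derivatives bounded. Steps 2 and 3 of Section A.1 are unchanged.

*Upper bounds.* For $\gamma<s$, apply Theorem 1(ii).

For $\gamma>s$, every $\psi$ in the span of the list may be used. This span is dense among the square integrable functions of $(u_1,D)$. Gaussian integration by parts gives $c_\psi(x)=E\{\beta(x_1)\partial_{y_1}\psi\mid x_1=x\}$, which is continuous and periodic. So Lemma 3 holds for this span, starting from $\psi^*=E(S\mid u_1,D)/J_{\rm mix}(x_1)$.

It remains to recover the representation (13). The function $\psi$ is a finite sum of terms $\chi(x_1)b(D)g(y_1)$. For each of them, $\Phi(a,\sigma)=E\,g(a+\sigma\epsilon)$ is smooth. With $a_i=\alpha_i+\beta_im_0$,
$$\Phi(a_i+\beta_ih,\sigma_i)=\Phi(a_i,\sigma_i)+h\,\beta_i\int_0^1\partial_a\Phi(a_i+v\beta_ih,\sigma_i)\,dv .$$
Since $\gamma>s$, the functions $a_i$, $\sigma_i$ and $w_i$ range over a compact subset of $H^s$. Composition is continuous, and the closed convex hull of a compact set is compact. Hence $R=U_n+W_nh$, with $U_n$ in a compact subset of $H^s$ and $W_n$ bounded in $H^s$. Also
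$$W_n(x)=E'\{\beta(x_1)\partial_{y_1}\psi\mid x_1=x\}+O(\|h\|_\infty).$$
So $W_n\to c_\psi$ uniformly, as before. The rest of Section A.2 applies without change. ∎

### A.5 Proof of Theorem 3

(i) The inequalities hold because the spaces on which $S$ is projected are nested.

Since $m_0$ is not constant, the law of $u_1$ given $\eta$ determines $\alpha$, $\beta$ and $\sigma(\cdot)$. These are therefore functions of the infinite sequence $u_2,u_3,\dots$. Martingale convergence gives $\hat\beta\to\beta$ and $\hat\tau^2\to\sigma^2(x_1)$. Bounded convergence in (5) then gives $J_B\to J_{\rm or}$.

If $J_A=J_{\rm or}$, then $S=E(S\mid u_1,D)$ almost surely. With positive densities, the law of $(\eta,u_1,D)$ is equivalent to the product of the law of $\eta$ and Lebesgue measure. So the function $\beta\{y-\alpha-\beta m_0(x)\}/\sigma^2(x)$ does not depend on $\eta$. Its slope in $y$ is non-zero, since $E\beta=1$. Its zero in $y$ determines $(\alpha,\beta)$, and its slope then determines $\sigma$.

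(ii) Write $\eta=(\alpha,\beta,\sigma)$ and $S=S(\eta)$. All expectations below are conditional on $x_1=x$. One observation has Fisher information $I(\eta)=\sigma^{-2}\operatorname{diag}(\mathsf M,2)$, where $\mathsf M=\int(1,m_0)^\top(1,m_0)f$. With $e=y_1-\alpha-\beta m_0(x)$,
$$\nabla_\eta S=\sigma^{-2}\big(-\beta,\ e-\beta m_0(x),\ -2\beta e/\sigma\big)^\top .$$
Direct calculation gives $E(\nabla S^\top I^{-1}\nabla S)=\Delta(x)$.

Let $\hat\eta$ be the maximum likelihood estimate from $D$, with $m_0$ known. Project it on a compact box in $\mathbb R^2\times(0,\infty)$ whose interior contains the support of $\eta$. Outside an event of exponentially small probability, $\hat\eta$ is a smooth function of sample moments. Thus, uniformly in $\eta$,
$$T\,E\{(\hat\eta-\eta)(\hat\eta-\eta)^\top\mid\eta\}\to I^{-1},\qquad E(|\hat\eta-\eta|^4\mid\eta)=O(T^{-2}).$$
The function $S(\hat\eta)$ has the form (2), and $\hat\eta$ is independent of $u_1$ given $\eta$. Taylor's formula gives
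$$J_{\rm or}-J_B\le E\{S(\hat\eta)-S(\eta)\}^2=\Delta(x)/T+o(1/T).$$

For the reverse inequality, put $\psi=E(S\mid u_1,D)$ and $c=I^{-1}\nabla S$. Let $\Lambda$ be the gradient in $\eta$ of the log joint density of $(\eta,y_1,D)$. Integration by parts in $\eta$ gives
$$E\{(\psi-S)(c^\top\Lambda+\operatorname{div}_\eta c)\}=E(c^\top\nabla S)=\Delta(x).$$
Given $(\eta,y_1)$, the contribution of $D$ to $\Lambda$ has mean zero and covariance $(T-1)I$. Hence $E(c^\top\Lambda+\operatorname{div}_\eta c)^2=(T-1)\Delta(x)+O(1)$. By the Cauchy–Schwarz inequality,
$$J_{\rm or}-J_{\rm mix}=E(\psi-S)^2\ge\Delta(x)/T+O(T^{-2}).$$
Both bounds are uniform in $x$. Together with the inequalities in (i), they prove the claim. ∎
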